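# Two Spectral Thresholds for Independent Set and the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a vertex-weighted graph whose adjacency matrix has $r$ eigenvalues below $-\theta$. Guruswami and Sinop identified such graphs, with $\theta\approx 1/4$, as easy instances of maximum independent set. We ask how large $\theta$ can be, and find two sharp thresholds: $2$ and $3/\sqrt2$.

For $\theta<2$, the Lasserre hierarchy is exact at a level depending only on $r$ and $\theta$. This fails at $\theta=2$. For $\theta<3/\sqrt2$, level $O_\theta((r+1)/\varepsilon)$ is within a factor $1+\varepsilon$ of the optimum, and at $\theta=3/\sqrt2$ level $O_\varepsilon(r+1)$ suffices. For larger $\theta$, a constant gap survives linearly many levels. None of the upper bounds depends on the degrees or the weights.

For $\theta<3/\sqrt2$ we also find an optimal set in time $n^{O_\theta(r+1)}$. Above this threshold the problem is APX-hard even when $r=0$.

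## 1 Introduction

Many hard optimization problems become approximable when the underlying graph has few extreme eigenvalues. Guruswami and Sinop [GS11] and Barak, Raghavendra and Steurer [BRS11] showed this by conditioning a Lasserre solution on a few seed vertices. In most such results the approximation ratio deteriorates gradually as the spectral assumption is weakened.

The last theorem of [GS11] has a different character. It asserts that a *maximum* independent set can be found efficiently if few eigenvalues of the normalized Laplacian exceed $1+\frac{1}{4d_{\max}}$. For regular graphs, this means that few adjacency eigenvalues lie below $-1/4$. The assumption thus involves an absolute constant, which comes out of the rounding analysis. We ask what the true constant is.

Let $A$ be the unnormalized adjacency matrix of $G$, and define
$$\mathrm{rk}_\theta(G)=\#\{\text{eigenvalues of }A\text{ smaller than }-\theta\},\qquad \theta^*=3/\sqrt2\approx2.1213 .$$
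For which $\theta$ does a bound on $\mathrm{rk}_\theta(G)$ make the Lasserre hierarchy exact at a bounded level? For which $\theta$ does it yield an approximation scheme, or an exact algorithm?

**Perspective.** Bounded $\mathrm{rk}_\theta$ does not force sparsity. Complete bipartite graphs have $\mathrm{rk}_\theta\le1$, and line graphs have $\mathrm{rk}_2=0$. Our results say that the $r$ exceptional eigenvalues affect only the cost of solving the problem. Both thresholds are where they would be for $r=0$: at the spectral radius $2$ of an infinite path, and at the spectral radius $\theta^*$ of three infinite paths with a common end.

### 1.1 Summary of results

Below, $r=\mathrm{rk}_\theta(G)$ and the vertex weights are arbitrary nonnegative numbers.

- **Exactness (Theorem 5).** For $\theta<2$, the hierarchy is exact at level $2^{O((r+1)/\sqrt{2-\theta})}$.
- **Approximation scheme (Theorem 13).** For $\theta<\theta^*$, level $O_\theta((r+1)/\varepsilon)$ has integrality gap at most $1+\varepsilon$. For $\theta=\theta^*$, level $O_\varepsilon(r+1)$ suffices.
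- **Exact algorithm (Theorem 16).** For $\theta<\theta^*$, an optimal set can be found in time $n^{O_\theta(r+1)}$.
- **Sharpness (Theorem 18).** Already for $r=0$, exactness fails at $\theta=2$. For every $\theta>\theta^*$, the problem is APX-hard and has a constant gap at level $\Omega(n)$.

We leave two questions open: the complexity of the exact problem at $\theta=\theta^*$, and whether the level in Theorem 5 can be made polynomial in $r$.

**Remark 1** (The normalized hypothesis). Let $D$ be the diagonal degree matrix. Then $A+\theta I\succeq A+\frac{\theta}{d_{\max}}D$. So if at most $r$ eigenvalues of the normalized Laplacian exceed $1+\theta/d_{\max}$, then $\mathrm{rk}_\theta(G)\le r$. Theorem 16 therefore replaces the constant $1/4$ of [GS11] by any constant below $\theta^*$, allows weights, and improves the time $n^{O(rd_{\max}^2)}$ to $n^{O(r+1)}$. Our sharpness claims concern $\mathrm{rk}_\theta$, not the normalized hypothesis.

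We do not use Theorem 37 of [GS11]. In the range where it promises an optimal set, the probabilities $p_u$ chosen in its proof exceed $1$. Theorem 16 gives an independent proof of that algorithmic assertion. □

### 1.2 Our Techniques

The negative part of $A+\theta I$ assigns a vector in $\mathbb R^r$ to each vertex. For an independent seed set $S$, we keep those non-neighbors of $S$ whose vectors are combinations of the seed vectors with small coefficients. In the resulting *container*, every small induced subgraph has least eigenvalue at least about $-\theta$.

All but $O(r)$ vertices of any independent set lie in the container of the remaining ones. This leave-one-out property transfers Lasserre bounds from containers to the whole graph. Inside a container, the difference of two independent sets has slowly growing balls, and local exchanges certify near-optimality.

Exactness needs a different argument. We subtract from the objective everything that is attainable with vertices of small independent degree. We then reweight the solution by what remains. Each reweighting fixes the center of a large induced star, and the spectrum limits how often this can happen.

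### 1.3 Related work on spectra, hierarchies and independent sets

Seed selection by columns comes from [GS11, GS12], and the factor in our Theorem 12 has the same form as their column-selection bound. Leave-one-out counting is familiar from Clarkson's sampling method [Cla95]. Reweighting by the objective goes back to Lovász and Schrijver [LS91], and averaging over balls is the classical Følner argument.

Bounded-level exactness is known for bounded treewidth [BO04], and Sherali–Adams gives an approximation scheme for matchings [MS09]. Normalized spectral conditions have been used to find linear-size independent sets when the optimum is close to $n/2$ [BHK24, BHSV25]. We know of no earlier degree-independent exactness result or approximation scheme for the hierarchy in terms of $\mathrm{rk}_\theta$.

The closest algorithms exclude *long claws*. The long claw $S_{t,t,t}$ consists of three paths of length $t$ with a common end. For $\theta<\theta^*$ and large $t$, our graphs have no induced union of $r+1$ long claws. The algorithm of Gartland et al. [GLM+24] therefore runs in quasi-polynomial time for fixed $r$.

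Chudnovsky and Rzążewski [CR26] achieve polynomial time when an induced biclique is also excluded. This covers $r=0$ but not $r=1$, and Theorem 16 is a reduction to their algorithm. Containers of a combinatorial kind were used by Brandstädt and Mosca [BM18] for unions of ordinary claws. Our lower bounds are assembled from known constructions [Gri01, Sch08, Pol74, HS75].

### 1.4 Organization

Section 2 defines the relaxation, and Section 3 illustrates reweighting in the case $\theta=0$. Section 4 proves exactness. Section 5 derives the approximation scheme and the algorithm from a seed theorem, which is proved in Section 6. Section 7 contains the lower bounds.

## 2 Lasserre hierarchy for independent sets

Let $G=(V,E)$ have weights $w\ge0$. For $U\subseteq V$, let $\alpha(U)$ and $\alpha_w(U)$ be the largest size and the largest weight of an independent subset of $U$. Put $\mathsf{OPT}=\alpha_w(V)$. We write $N(U)$ for the set of vertices with a neighbor in $U$, and $N[U]=U\cup N(U)$. The letter $x$ denotes a variable independent set, and $w(x)$ its weight.

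**Definition 1** (Degree). Every real function of $x$ is a unique linear combination of the functions $x_S=\mathbf 1[S\subseteq x]$, with $S$ independent. Its *degree* is the largest $|S|$ that occurs. An *event* is a $\{0,1\}$-valued function.

**Definition 2** (Lasserre solution [Las02]). A *level-$\ell$ solution* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2\ell$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\ell$. Let $\mathrm{las}_\ell(G,w)$ be the maximum of $\tilde{\mathbb E}\,w(x)$ over these solutions.

Up to a shift in the numbering of levels, this is the vector relaxation used in [GS11]. We use the following standard facts freely.

**Observation 3.** *Let $\tilde{\mathbb E}$ be a level-$\ell$ solution.*

1. *A function that depends only on $x\cap U$ has degree at most $\alpha(U)$.*
2. *An event $e$ of degree at most $\ell$ has $\tilde{\mathbb E}e=\tilde{\mathbb E}e^2\ge0$.*
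3. *Let $e$ be an event of degree $d<\ell$. If $\tilde{\mathbb E}e>0$, then $f\mapsto\tilde{\mathbb E}[ef]/\tilde{\mathbb E}e$ is a solution of level $\ell-d$. If $\tilde{\mathbb E}e=0$, then $\tilde{\mathbb E}[ef]=0$ whenever $\deg f\le\ell-d$, by Cauchy–Schwarz.*
4. *A solution restricts to a solution of the same level on any induced subgraph. If $e$ implies $x\subseteq W$, the solution conditioned on $e$ may be regarded as a solution on $G[W]$.*

By the min-max principle, $\mathrm{rk}_\theta(G)$ is the largest dimension of a subspace on which $A+\theta I$ is negative definite. It does not increase when we pass to an induced subgraph, and it is additive over disjoint unions.

## 3 Case Study: Few Negative Eigenvalues

**Theorem 4.** *If $\mathrm{rk}_0(G)\le r$, then $\mathrm{las}_{r+1}(G,w)=\mathsf{OPT}$.*

*Proof.* We use induction on $r$. An isolated vertex contributes at most its weight to any solution, so we may delete such vertices. If $r=0$, nothing remains.

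Otherwise let $v$ be a vertex and $u$ a neighbor of $v$. Suppose $A$ is negative definite on a space $Y$ of vectors supported outside $N[v]$. Then it is negative definite on $Y+\mathbb R(e_u-\tau e_v)$ for large $\tau$. Hence $G-N(v)$ has at most $r-1$ negative eigenvalues.

Conditioning on $x_v$ and applying induction gives $\tilde{\mathbb E}[x_v(w(x)-\mathsf{OPT})]\le0$. Multiply by $w_v$ and sum over $v$:
$$(\tilde{\mathbb E}\,w(x))^2\le\tilde{\mathbb E}\,w(x)^2\le \mathsf{OPT}\cdot\tilde{\mathbb E}\,w(x).\qquad\square$$

For $\theta>0$, conditioning on an arbitrary vertex may achieve almost nothing. For example, take a clique with one pendant vertex attached to each of its vertices, and condition on a pendant vertex. We will therefore reweight by a modified objective, in which such vertices receive no weight.

## 4 Exactness Below 2

**Theorem 5** (Exactness). *Let $0\le\theta<2$ and $r=\mathrm{rk}_\theta(G)$. There is $\ell=2^{O((r+1)/\sqrt{2-\theta})}$ such that $\mathrm{las}_\ell(G,w)=\mathsf{OPT}$ for all $w\ge0$.*

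Fix $\theta$, $G$ and $w$ throughout this section.

### 4.1 Star sequences

**Definition 6.** A *star sequence* is a list $(v_1,S_1),\dots,(v_p,S_p)$ in which $S_i$ is an independent set of $16$ neighbors of $v_i$, and $\{v_j\}\cup S_j$ is disjoint from $N[v_i]$ whenever $i<j$. The $v_i$ are its *centers*. Let $k$ be the greatest length of a star sequence in $G$.

**Lemma 7.** $k<321^{321(r+2)}$.

*Proof.* The vectors $\xi_i=e_{v_i}-\frac14\mathbf 1_{S_i}$ have disjoint supports. They satisfy $\|\xi_i\|^2=2$ and $\xi_i^TA\xi_i=-8$. For $i<j$,
$$\xi_i^TA\xi_j=-\tfrac14|S_i\cap N(v_j)|+\tfrac1{16}\,\mathbf 1_{S_i}^TA\mathbf 1_{S_j}.$$
This is one of the $321$ multiples of $1/16$ in $[-4,16]$.

If the sequence has length at least $321^{321(r+2)}$, Ramsey's theorem gives $r+2$ indices all of whose pairs have the same value $q$. Let $z=\sum f_i\xi_i$ over these indices, with $\sum f_i=0$. Then
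$$z^TAz=-(8+q)\|f\|^2\le-2\|z\|^2 .$$
These vectors form a space of dimension $r+1$, contradicting $\mathrm{rk}_\theta(G)=r$. □

Call a vertex $v\in V$ *light in* a set $W$ if $\alpha(N(v)\cap W)\le15$.

**Lemma 8.** *Let $W\subseteq V$. Let $L$ be the set of vertices of $W$ that are light in $W$, and $U$ the set of vertices of $W$ that are not light in $L$. Then $\alpha(U)\le240k$.*

*Proof.* Let $J\subseteq U$ be independent. For each $u\in J$ choose an independent set $Y_u\subseteq N(u)\cap L$ of size $16$. At most $16\cdot15=240$ vertices of $J$ have a neighbor in $Y_u$, and $u$ is one of them.

Pick any $u\in J$, delete these vertices from $J$, and repeat. In reverse order, the chosen pairs $(u,Y_u)$ form a star sequence of length at least $|J|/240$. □

### 4.2 Reference sets

We will combine $x$ with a fixed reference set $Z$, using the objective
$$h_Z(x)=\alpha_w(x\cup Z).$$
Call $(W,Z)$ a *$j$-pair* if every vertex of $Z$ is light in $W$, and every vertex of $W\cup Z$ has at most $15j$ neighbors in $Z$. This property is preserved when $W$ shrinks. Put
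$$s=\lceil\pi/\sqrt{2-\theta}\,\rceil,\qquad \Delta=15(k+2),\qquad B=(r+1)(\Delta+1)^{2s}.$$

**Lemma 9.** *Let $(W,Z)$ be a $j$-pair with $j\le k+1$. On independent sets $x\subseteq W$, every event*
$$e_{K,X}(x)=\mathbf 1\big[K\text{ is a component of }G[x\cup Z]\text{ and }x\cap K=X\big]$$
*has degree at most $16B$. Consequently, so does $h_Z=\sum_{K,X}\alpha_w(K)\,e_{K,X}$.*

*Proof.* The graph $G[x\cup Z]$ has maximum degree at most $\Delta$. Suppose one of its components has more than $B$ vertices. A ball of radius $2s$ has at most $(\Delta+1)^{2s}$ vertices. So we can greedily find $r+1$ vertices in this component at pairwise distances greater than $2s$, each of which starts a geodesic on $s$ vertices.

These geodesics are induced paths with no edges between them. Each has least eigenvalue $-2\cos\frac{\pi}{s+1}<-\theta$, which is a contradiction. Hence all components have at most $B$ vertices.

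Now fix a pair $(K,X)$ that occurs for some $x$. Then $K=X\cup(K\cap Z)$ is connected and has no neighbor in $Z\setminus K$. If $X\subseteq x$, then $x$ automatically avoids $N(X)$. Thus $e_{K,X}(x)=1$ exactly when $x\cap K=X$ and $x$ avoids $N(K\cap Z)\setminus K$.

The event therefore depends only on the intersection of $x$ with $W\cap(K\cup N(K\cap Z))$. This set has independence number at most $16|K|$, because the vertices of $Z$ are light in $W$. □

### 4.3 The induction

Let $\Lambda=240k+32B$.

**Claim 10.** *Let $0\le j\le k$ and let $(W,Z)$ be a $j$-pair. Suppose there is a star sequence of length $j$ whose centers have no neighbors in $W$. Then every solution on $G[W]$ of level at least $(k+1-j)\Lambda$ satisfies $\tilde{\mathbb E}h_Z\le\mathsf{OPT}$.*

*Proof.* We use downward induction on $j$. The case $j=k$ is covered by the same argument, as noted in Step 3. Define $L$ and $U$ as in Lemma 8.

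*Step 1: condition on $U$.* The events $x\cap U=T$ sum to $1$ and have degree at most $240k$. It suffices to prove the claim after conditioning on one of them. We then have a solution of level at least $(k-j)\Lambda+32B$ on $G[W']$, where
$$W'=T\cup\big(W\setminus(U\cup N(T))\big).$$
Put $L'=T\cup(L\cap W')$. The vertices of $T$ are isolated in $G[W']$. Hence every vertex of $L'$ is light in $W'$, and every vertex of $W'$ is light in $L'$.

*Step 2: enlarge the reference set.* Let $I$ be a maximum weight independent subset of $Z\cup L'$, and put $Z'=Z\cup I$. The new part $I\setminus Z$ is an independent subset of $L'$. Every vertex of $W'\cup Z$ has at most $15$ neighbors in it. So $(W',Z')$ is a $(j+1)$-pair.

Let $e_{K,X}$ be the events of Lemma 9 for this pair. Since $\alpha_w$ is additive over components, on independent sets $x\subseteq W'$ we have
$$h_Z=\sum\alpha_w\big(X\cup(K\cap Z)\big)e_{K,X},\qquad h_{Z'}=\sum\alpha_w(K)e_{K,X},\qquad\alpha_w(Z')=\sum\alpha_w(K\cap Z')e_{K,X}.$$
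The first two identities give $\tilde{\mathbb E}h_Z\le\tilde{\mathbb E}h_{Z'}$. The last two give
$$F:=h_{Z'}-\alpha_w(Z')=\sum c_K\,e_{K,X},\qquad c_K=\alpha_w(K)-\alpha_w(K\cap Z')\ge0 .$$
It remains to show that $\tilde{\mathbb E}F\le\beta$, where $\beta=\mathsf{OPT}-\alpha_w(Z')\ge0$.

*Step 3: every positive term extends the star sequence.* Consider a pair $(K,X)$ that occurs, and suppose $X\subseteq L'$. There are no edges between $K$ and $Z'\setminus K$, so
$$\alpha_w(Z')+c_K=\alpha_w(K\cup Z')\le\alpha_w(Z\cup L')=w(I)\le\alpha_w(Z').$$
Thus $c_K=0$.

So if $c_K>0$, then $X$ contains a vertex $v\in W\setminus L$. Choose an independent set $S\subseteq N(v)\cap W$ of size $16$. Every vertex of $\{v\}\cup S$ lies in $W$ and has a neighbor in $W$. It is therefore neither an earlier center nor adjacent to one, and $(v,S)$ extends the star sequence. When $j=k$ this is impossible, so $F=0$ and we are done.

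When $j<k$, the event $e_{K,X}$ implies $x\subseteq W'\setminus N(v)$, and conditioning on it costs at most $16B$ levels. The induction hypothesis applies to $(W'\setminus N(v),Z')$ and yields
$$\tilde{\mathbb E}[e_{K,X}(F-\beta)]\le0 .$$
Multiplying by $c_K$ and summing gives $(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}F^2\le\beta\,\tilde{\mathbb E}F$. Hence $\tilde{\mathbb E}F\le\beta$. □

*Proof of Theorem 5.* Apply Claim 10 with $j=0$, $W=V$ and $Z=\emptyset$, so that $h_Z(x)=w(x)$. By Lemma 7, the level $(k+1)\Lambda$ is $2^{O(s(r+1))}$. □

## 5 Approximation Scheme and Algorithm up to $3/\sqrt2$

**Definition 11.** A graph is *$(\theta',m)$-tame* if no induced subgraph on at most $m$ vertices has an eigenvalue below $-\theta'$.

The following theorem, proved in Section 6, reduces both tasks to tame graphs.

**Theorem 12** (Seed theorem). *Let $0<\theta<\theta'$, $m\ge1$ and $r=\mathrm{rk}_\theta(G)$, and put*
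$$\kappa=r\Big(1+\frac{\theta m}{\theta'-\theta}\Big).$$
*Each independent set $S$ can be assigned a container $C(S)\supseteq S$ with the following properties.*

1. *$G[C(S)]$ is $(\theta',m)$-tame.*
2. *Every independent set is contained in $C(S)$ for some $S$ with $|S|\le\lceil\kappa\rceil$.*
3. *For all $w\ge0$ and all integers $\ell\ge1$ and $p\ge\kappa$,*
$$\mathrm{las}_{p+\ell}(G,w)\le\frac{p+1}{p+1-\kappa}\,\max_S\,\mathrm{las}_\ell(G[C(S)],w).$$

*For fixed rational $\theta$ and $\theta'$, the set $C(S)$ can be computed in polynomial time.*

### 5.1 The approximation scheme

**Theorem 13.** *Let $0\le\theta\le\theta^*$, $r=\mathrm{rk}_\theta(G)$ and $0<\varepsilon\le1$. Then $\mathrm{las}_\ell(G,w)\le(1+\varepsilon)\mathsf{OPT}$ for all $w\ge0$, where*

- *$\ell=O_\theta((r+1)/\varepsilon)$ if $\theta<\theta^*$;*
- *$\ell=O_\varepsilon(r+1)$ if $\theta=\theta^*$.*

We first show that slow growth gives a local certificate. Write $\mathcal B_R(u)$ for the ball of radius $R$ about $u$ in the bipartite graph under discussion.

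**Lemma 14.** *Let $H$ be a graph with no induced $K_{1,5}$, and let $R\ge1$. Suppose that in every induced bipartite subgraph of $H$, every vertex $u$ satisfies*
$$|\mathcal B_{2R+1}(u)|\le b\qquad\text{and}\qquad|\mathcal B_{R+1}(u)|\le(1+\varepsilon)|\mathcal B_{R-1}(u)|.\tag{1}$$
*Then $\mathrm{las}_{4b}(H,w)\le(1+\varepsilon)\alpha_w(V(H))$.*

*Proof.* Fix an optimal set $I$, and take balls in the bipartite graph $H[x\triangle I]$. Regard the ball about a vertex outside $x\triangle I$ as empty.

Whether a given ball equals a given nonempty set $X$ depends only on $x\cap N[X]$, and $\alpha(N[X])\le4|X|$. So any nonnegative function of one ball of radius at most $2R+1$ is a nonnegative combination of events of degree at most $4b$. Its value under $\tilde{\mathbb E}$ is therefore nonnegative.

For $v\in x\setminus I$, let $\mu_v$ be the uniform distribution on $\mathcal B_R(v)$. For $u\in I\setminus x$, let
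$$\nu_u(c)=\max_{v\in x\cap N(u)}\mu_v(c),$$
where an empty maximum is $0$. For each vertex $c$ of $H$ define
$$\Phi_c=\sum_{u\in I\setminus x}w_u\nu_u(c)-\sum_{v\in x\setminus I}w_v\mu_v(c).$$
This is a function of $\mathcal B_{2R+1}(c)$. With $Y_\tau=\{v\in x\setminus I:\mu_v(c)>\tau\}$, we have
$$\Phi_c=\int_0^1\big(w(I\cap N(Y_\tau))-w(Y_\tau)\big)\,d\tau\ge0 .$$
The integrand is nonnegative because exchanging $I\cap N(Y_\tau)$ for $Y_\tau$ cannot improve $I$.

Next, for $u\in I$, let $\Psi_u=1+\varepsilon-\sum_c\nu_u(c)$ if $u\notin x$, and $\Psi_u=0$ otherwise. This is a function of $\mathcal B_{R+1}(u)$. For each neighbor $v\in x$ of $u$ we have $\mathcal B_{R-1}(u)\subseteq\mathcal B_R(v)\subseteq\mathcal B_{R+1}(u)$. Hence
$$\sum_c\nu_u(c)\le\frac{|\mathcal B_{R+1}(u)|}{|\mathcal B_{R-1}(u)|}\le1+\varepsilon,$$
so $\Psi_u\ge0$. Finally, apply $\tilde{\mathbb E}$ to the identity
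$$(1+\varepsilon)w(I)-w(x)=\sum_c\Phi_c+\sum_{u\in I}w_u\Psi_u+\varepsilon\,w(x\cap I).\qquad\square$$

For the endpoint $\theta=\theta^*$ we need one classical fact, due to Smith [Smi70] for spectral radius at most $2$ and to Woo and Neumaier [WN07] above $2$. *In a tree with spectral radius at most $\theta^*$, all vertices of degree at least $3$ lie on a single path.*

**Lemma 15.** *Let $0<\theta\le\theta^*$ and $0<\varepsilon\le1$. There are $\theta'>\theta$ and integers $m,R,b$ such that every $(\theta',m)$-tame graph satisfies the hypotheses of Lemma 14.*

*If $\theta<\theta^*$, then $\theta'$ and $m$ depend only on $\theta$, we have $b=O_\theta(1/\varepsilon)$, and such graphs have no induced $S_{t,t,t}$ for some $t=t(\theta)$.*

*Proof.* We always take $\theta'<\sqrt5$ and $m\ge6$. A tame graph then has no induced $K_{1,5}$, so its induced bipartite subgraphs have maximum degree at most $4$.

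The spectrum of a bipartite graph is symmetric, and its spectral radius is monotone under taking subgraphs. Consequently, every tree on at most $m$ vertices inside one of these bipartite subgraphs, induced or not, has spectral radius at most $\theta'$.

*Case 1: $\theta<\theta^*$.* On the infinite claw, the vector with entries $2^{-i/2}$ at distance $i$ from the center is a square-summable eigenvector with eigenvalue $\theta^*$. Truncating it shows that $S_{t,t,t}$ has spectral radius greater than $\theta$ for some $t\ge2$. Choose $\theta'>\theta$ below that radius and below $\sqrt5$, and let $m=3t+1$. A tame graph then has no induced $S_{t,t,t}$, and its induced bipartite subgraphs contain no copy of $S_{t,t,t}$ at all.

Consider a breadth-first tree in such a subgraph, and a depth $i\ge2t$. Take two distinct vertices at depth $i-t$ that both have descendants at depth $i$. They cannot have the same ancestor at depth $t$, since their lowest common ancestor would then be the center of an $S_{t,t,t}$. So there are at most $4^t$ such vertices, and each has at most $4^t$ descendants at depth $i$.

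Thus every sphere has at most $Q=16^t$ vertices; for $i<2t$ this follows from the degree bound. If $\mathcal B_{R+1}(u)\ne\mathcal B_{R-1}(u)$, then $|\mathcal B_{R-1}(u)|\ge R$. Hence (1) holds with $R=\lceil2Q/\varepsilon\rceil$ and $b=Q(2R+2)$.

*Case 2: $\theta=\theta^*$.* Take $R=\lceil128/\varepsilon^2\rceil$, $m=5^{R+1}$ and $b=5^{2R+1}$. Choose $\theta'\in(\theta^*,\sqrt5)$ so that no tree on at most $m$ vertices has spectral radius in $(\theta^*,\theta']$. A breadth-first tree of $\mathcal B_{R+1}(u)$ then has spectral radius at most $\theta^*$.

Its vertices of degree at least $3$ lie on a path, so there are at most two of them at each depth. Suppose a sphere in this tree has $a$ vertices. The number of their ancestors drops by at most $4$ with each step toward the root. Therefore
$$|\mathcal B_{R+1}(u)|\ge\sum_{i\ge0}\max(a-4i,0)\ge a^2/8 .$$
If the spheres of radius $R$ and $R+1$ are not both empty, then $|\mathcal B_{R+1}(u)|\ge R$. These two spheres thus form a fraction at most $2\sqrt{8/R}\le\varepsilon/2$ of the ball, which gives (1). □

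*Proof of Theorem 13.* Increasing $\theta$ does not increase $r$, so assume $\theta>0$. Take the parameters from Lemma 15, and apply Theorem 12 with $\ell=4b$ and $p=\lceil2\kappa/\varepsilon\rceil$. By Lemma 14, the gap at level $p+4b$ is at most $(1+\varepsilon)^2$. Now rescale $\varepsilon$. □

### 5.2 The exact algorithm

We use the following theorem of Chudnovsky and Rzążewski [CR26]. *For fixed $t$ and $a$, maximum weight independent set can be solved in polynomial time on graphs with no induced $S_{t,t,t}$ and no induced $K_{a,a}$.*

**Theorem 16.** *For fixed $\theta<\theta^*$, a maximum weight independent set can be found in time $n^{O_\theta(r+1)}$, where $r=\mathrm{rk}_\theta(G)$.*

*Proof.* We may assume that $\theta$ is positive and rational. Choose $m$ and a rational $\theta'$ as in Case 1 of Lemma 15, so that $\kappa=O_\theta(r)$.

Enumerate the independent sets $S$ of size at most $\lceil\kappa\rceil$. Each container $C(S)$ has no induced $S_{t,t,t}$ and no induced $K_{1,5}$, hence no induced $K_{5,5}$. We can therefore solve it in time $n^{O_\theta(1)}$. By part 2 of Theorem 12, one of the containers holds an optimal set. □

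## 6 The Seed Theorem and Its Analysis

The matrix $M=A+\theta I$ has $r$ negative eigenvalues. Diagonalizing it by congruence gives vectors $g_v\in\mathbb R^r$, one for each vertex, such that
$$\sum_vz_vg_v=0\quad\Longrightarrow\quad z^TMz\ge0.\tag{2}$$
Here $g_v$ lists the coefficients of $z_v$ in the $r$ negative squares. Put $\delta=\frac{\theta'-\theta}{\theta m}$, so that $\kappa=r(1+1/\delta)$. Define
$$C(S)=S\cup\Big\{v\notin N[S]:\ g_v=\sum_{u\in S}c_ug_u\text{ for some }c\in\mathbb R^S\text{ with }\|c\|^2\le\delta\Big\}.$$
For rational parameters, both the diagonalization and the membership test are linear algebra over $\mathbb Q$, and take polynomial time.

### 6.1 Containers are tame

*Proof of part 1.* The vertices of $S$ are isolated in $G[C(S)]$. It therefore suffices to consider a vector $z$ supported on at most $m$ vertices of $C(S)\setminus S$. Let $c^v\in\mathbb R^S$ be the coefficient vector of $v$, and put $y=\sum_vz_vc^v$. By Cauchy–Schwarz, $\|y\|^2\le\delta m\|z\|^2$.

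The vector $z-y$ satisfies the hypothesis of (2). Since $S$ is independent and has no neighbors in the support of $z$,
$$0\le(z-y)^TM(z-y)=z^TAz+\theta\|z\|^2+\theta\|y\|^2\le z^TAz+\theta'\|z\|^2.\qquad\square$$

### 6.2 Choosing a good seed set

For an independent set $T$, let $\Pi^T$ be the orthogonal projection of $\mathbb R^T$ onto the row space of the matrix with columns $(g_v)_{v\in T}$. Its trace is at most $r$.

**Claim 17.** *If $v\in T$ and $\Pi^T_{vv}\le\frac{\delta}{1+\delta}$, then $v\in C(T\setminus\{v\})$. In particular, at most $\kappa$ vertices $v\in T$ lie outside $C(T\setminus\{v\})$.*

*Proof.* Write $\Pi=\Pi^T$. Then $g_v=\sum_{u\in T}\Pi_{uv}g_u$ and $\sum_u\Pi_{uv}^2=\Pi_{vv}$. So $g_v=\sum_{u\ne v}c_ug_u$ with $c_u=\Pi_{uv}/(1-\Pi_{vv})$, and
$$\|c\|^2=\frac{\Pi_{vv}}{1-\Pi_{vv}}\le\delta .$$
The second assertion follows from the bound on the trace. □

*Proof of part 2.* Let $I$ be independent and put $p=\lceil\kappa\rceil\ge r$. If $|I|\le p$, take $S=I$. Otherwise, work in the span of $\{g_v:v\in I\}$. Choose a $p$-element set $S\subseteq I$ that maximizes $\det\sum_{u\in S}g_ug_u^T$. This maximum is positive.

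Fix $v\in I\setminus S$ and let $T=S\cup\{v\}$. Removing a vertex $u$ from $T$ multiplies the determinant by $1-\Pi^T_{uu}$. By the choice of $S$, the entry $\Pi^T_{vv}$ is the smallest on the diagonal. Hence $\Pi^T_{vv}\le\frac r{p+1}\le\frac\delta{1+\delta}$, and Claim 17 gives $v\in C(S)$. □

### 6.3 Transferring Lasserre bounds

*Proof of part 3.* Let $\tilde{\mathbb E}$ be a solution of level $p+\ell$. Put $\beta=\max_S\mathrm{las}_\ell(G[C(S)],w)$ and $a_j=\tilde{\mathbb E}\,w(x)^j$. We may assume $a_1>0$. Expanding the power gives
$$a_{p+1}=\sum_{(v_0,\dots,v_p)}w_{v_0}\cdots w_{v_p}\,\tilde{\mathbb E}\,x_{\{v_0,\dots,v_p\}}.$$
The sum runs over tuples whose entries form an independent set, with repetitions allowed. Every term is nonnegative.

Call a position $i$ *good* if $v_i\in C(\{v_j:j\ne i\})$. A position with a repeated entry is always good. By Claim 17, each tuple has at least $p+1-\kappa$ good positions. By symmetry, the tuples in which position $0$ is good contribute at least a fraction $\frac{p+1-\kappa}{p+1}$ of the sum. Writing $S=\{v_1,\dots,v_p\}$, we obtain
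$$\frac{p+1-\kappa}{p+1}\,a_{p+1}\le\sum_{(v_1,\dots,v_p)}w_{v_1}\cdots w_{v_p}\,\tilde{\mathbb E}\big[x_S\,w(x\cap C(S))\big]\le\beta a_p.\tag{3}$$
The last inequality holds because conditioning on $x_S$ and restricting to $C(S)$ leaves a solution of level at least $\ell$.

For $1\le j\le p$, the function $w(x)^{j-1}$ is a nonnegative combination of events $x_S$ with $|S|<j$. Therefore $\tilde{\mathbb E}[w(x)^{j-1}(w(x)-\tau)^2]\ge0$ for every real $\tau$, which gives $a_j^2\le a_{j-1}a_{j+1}$. It follows that $a_0,\dots,a_{p+1}$ are positive and that $a_1\le a_{p+1}/a_p$. Together with (3), this proves the bound. □

## 7 Sharpness of the Thresholds

**Theorem 18.** *The following hold with unit weights, for infinitely many $n$.*

1. *There are $n$-vertex graphs with $\mathrm{rk}_2=0$ on which level $\Omega(\sqrt n)$ is not exact. On this family, a gap of $1+\varepsilon$ requires level $\Omega(1/\varepsilon)$.*
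2. *For every $\theta>\theta^*$ there is $\gamma>0$ such that some $n$-vertex graphs with $\mathrm{rk}_\theta=0$ have gap at least $1+\gamma$ at level $\gamma n$. Moreover, approximating the optimum within $1+\gamma$ is NP-hard on graphs with $\mathrm{rk}_\theta=0$.*

*Proof of 1.* Take the line graph of $K_m$ with $m$ odd. The matrix $A+2I$ is the Gram matrix of the edge incidence vectors, so $\mathrm{rk}_2=0$. The optimum is $(m-1)/2$.

Grigoriev [Gri01] proved that a sum-of-squares refutation of the existence of a perfect matching in $K_m$ needs degree $\Omega(m)$. By duality, the Lasserre value is still at least $m/2$ at level $\Omega(m)$. □

*Proof of 2.* *Splitting* a vertex $v$ means replacing it by a path $v'\,u\,v''$ and distributing its edges between $v'$ and $v''$. This raises the independence number by exactly $1$. The substitution $x_{v'}=x_{v''}=x_v$, $x_u=1-x_v$ has degree one. It turns any Lasserre solution into a solution of the same level whose value is larger by $1$.

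Start from a graph with $n_0$ vertices and $O(n_0)$ edges, and fix an odd integer $L$. Using $O(n_0)$ splittings, make the maximum degree at most $3$. Subdividing an edge twice is also a splitting. So with $O(Ln_0)$ more splittings, we can replace every edge by a path of length $L$, as in [Pol74].

Let $q=1/\sqrt2$, and put $f=q^i+q^{L-i}$ on the $i$-th vertex of each such path, for $0\le i\le L$. At internal vertices, $Af=(q+q^{-1})f=\theta^*f$. At the ends,
$$Af\le3(q+q^{L-1})=\theta^*(1+2q^L)\le\theta^*(1+q^L)f .$$
The spectral radius is therefore at most $\theta^*(1+q^L)$, which is below $\theta$ for large $L$. The construction preserves additive gaps and increases the size by a constant factor. It remains to supply starting graphs with additive gap $\Omega(n_0)$.

For NP-hardness, use the APX-hardness of independent set in bounded-degree graphs [PY91, ALM+98].

For the hierarchy, take a random 3XOR instance with $m$ variables and $cm$ equations, where $c$ is a large constant. With high probability, no assignment satisfies more than $0.6cm$ equations, while a solution of level $\Omega(m)$ satisfies all of them [Gri01, Sch08]. Form the graph with one vertex for each satisfying assignment of each equation, and join inconsistent assignments. It has $O(m)$ edges in expectation, so we may fix such an instance with $O(m)$ edges. Its independence number is at most $0.6cm$, and its Lasserre value is at least $cm$ at level $\Omega(m)$. □

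**Remark 2** (Dependence on $r$). Since $\mathrm{rk}_\theta(G)\le n$ for every $\theta$, the graphs in part 2 also show that the linear dependence on $r$ in Theorem 13 cannot be improved. □
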